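# Dualisation, Random Insertion and Identification of Stable Discrete Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monotone classification rule on discrete attributes is described by its minimal vectors, and also by its maximal vectors. Bioch showed that for so-called stable functions both lists can be found from an oracle in time quadratic in their size. We lower the exponent from 2 to 1, at the cost of a factor polynomial in the dimensions of the domain. Let $M$ be the number of vectors in the two lists, and let $L$ be the total length of the attribute chains plus the logarithm of the number of classes. We identify a stable function by a Las Vegas algorithm in expected time $ML^{O(1)}$, and deterministically in time $M^{1+\varepsilon}L^{O(1/\varepsilon)}$ for every $0<\varepsilon\le1$. Only one of the two conditions that make up stability is needed. More generally, every monotone discrete function can be dualised and identified in expected time $\sigma L^{O(1)}$. Here $\sigma$, which may be exponential in $M$, is the largest number of maximal vectors of a function generated by a subset of the minimal vectors. We also disprove the conjecture that regular Boolean functions are stable.

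**Keywords:** Monotone discrete functions, dualisation, identification, stable functions, minimal transversals, randomised incremental construction.

## 1 Introduction

Classification rules in data analysis often have to respect an order: improving an attribute of an object must not lower its class. If attributes and classes take finitely many values, such a rule is a monotone, or *positive*, discrete function. It can be stored as the list of its minimal vectors or as the list of its maximal vectors. Passing from one list to the other is *dualisation*. Finding both lists by asking for function values is *identification*. We write $M$ for the number of vectors in the two lists together.

For Boolean functions these problems are polynomially equivalent, see Bioch and Ibaraki [3]. Fredman and Khachiyan [11] gave a quasi-polynomial algorithm, which Boros et al. [5] extended to products of chains. Recently Elbassioni, Gajjala and Ray [10] reduced the time for Boolean duality testing on inputs of size $N$ to $N^{O(\sqrt{\log N/\log\log N})}$. By a reduction of Kobayashi, Kurita and Wasa [15], the order of this exponent is optimal under the Exponential Time Hypothesis. Polynomial bounds can therefore be expected only for special classes, such as regular functions [7] or hypergraphs of bounded VC-dimension [17].

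The work closest to ours is that of Bioch [2]. He calls a function *stable* if deleting vectors from either list never enlarges the dual list, and he identifies stable functions in quadratic time. Like Berge multiplication [1] and the Dualize and Advance method [13], his algorithm adds vectors one at a time and works with the dual of the part found so far. If these intermediate duals have size at most $\sigma$, then reading the dual after every insertion gives a bound of order $M\sigma$. Later studies of Berge multiplication [6, 18] concentrate on the size of the intermediate duals. We know of no earlier subquadratic bound for stable functions.

In this paper we remove the factor $M$ from the bound $M\sigma$. Up to a polynomial in the number of attributes, their chain lengths and the logarithm of the number of classes, our randomised algorithm takes expected time $\sigma$. For stable functions this is linear in $M$, and the exponent is optimal because the output has to be written. A deterministic version loses a factor $M^\varepsilon$. These bounds improve on the quadratic one as soon as $M$ exceeds a fixed polynomial in the same parameters.

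Several of our tools come from computational geometry. They are random insertion (Clarkson and Shor [9]), history graphs (Boissonnat et al. [4], Guibas, Knuth and Sharir [12]), $\varepsilon$-nets (Haussler and Welzl [14]) and the deterministic construction of samples by covering arguments (Chazelle and Friedman [8]). By themselves they do not suffice, since the usual bound for detecting conflicts is again of order $M\sigma$. The new step is to detect conflicts in the histories of groups of vectors with a common prefix. We prove that all these histories together have expected size at most $\sigma$ times a polynomial factor.

The paper is arranged as follows. Section 2 discusses stability and proves the inequality for prefixes on which everything else rests. Section 3 contains the randomised dualisation algorithm and section 4 the deterministic one. In section 5 we reduce identification to a small number of dualisations and obtain the main result, Theorem 3. There we also compare the class that we can handle with the stable and the regular functions.

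## 2 Representations of positive discrete functions

Let $X=X_1\times\cdots\times X_n$, where $X_i=\{0,\dots,n_i\}$, and let $Y=\{0,\dots,m\}$, with $n,n_i,m\ge1$. Vectors are ordered componentwise. A function $f:X\to Y$ is *positive* if $x\le y$ implies $f(x)\le f(y)$.

Put $T_j(f)=\{x\mid f(x)=j\}$. The set $\min T(f)$ consists of the minimal elements of the classes $T_1(f),\dots,T_m(f)$. The set $\max T(f)$ consists of the maximal elements of the classes $T_0(f),\dots,T_{m-1}(f)$. Vectors are always stored with their function values.

The *dual* of $f$ is $f^d(x)=m-f(\bar x)$, where $\bar x_i=n_i-x_i$. By [2, Theorem 1], complementation maps $\max T(f)$ onto $\min T(f^d)$, and $\min T(f)$ onto $\max T(f^d)$.

**Notation** Throughout the paper
$$M=|\min T(f)|+|\max T(f)|,\qquad H=\sum_{i=1}^n n_i,\qquad L=H+\lceil\log_2m\rceil+1 .$$
For Boolean functions $L=n+1$. We use a random access machine on which an operation on $O(L)$ bits, or an oracle call, costs $L^{O(1)}$. Dictionaries and priority queues are balanced trees. All implied constants are absolute.

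### 2.1 Stable and semi-stable functions

Subsets $MIN\subseteq\min T(f)$ and $MAX\subseteq\max T(f)$ generate the positive functions
$$g(x)=\max\{f(v)\mid v\in MIN,\ v\le x\},\qquad h(x)=\min\{f(w)\mid w\in MAX,\ x\le w\}.\tag{1}$$
An empty maximum is $0$ and an empty minimum is $m$. Thus $g\le f\le h$.

**Definition 1** (Bioch [2]) *The function $f$ is stable if $|\max T(g)|+|\min T(h)|\le M$ for all $g$ and $h$ of the form (1).*

**Definition 2** *Let $\sigma(f)$ be the maximum of $|\max T(g)|$ over all $g$ of the form (1), and put $\tau(f)=\min\{\sigma(f),\sigma(f^d)\}$. We call $f$ semi-stable if at least one of the following equalities holds:*
$$\sigma(f)=|\max T(f)|,\qquad \sigma(f^d)=|\min T(f)|.\tag{2}$$

**Lemma 1** *A positive function is stable if and only if both equalities in (2) hold.*

**Proof** The duals $h^d$ are exactly the functions generated by subsets of $\min T(f^d)$, and $|\min T(h)|=|\max T(h^d)|$. Since $g$ and $h$ are chosen independently, stability means that $\sigma(f)+\sigma(f^d)\le M$. The choices $g=f$ and $h=f$ give $\sigma(f)\ge|\max T(f)|$ and $\sigma(f^d)\ge|\min T(f)|$. □

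### 2.2 Corners

It is convenient to treat the function value as one more coordinate. Let $Z=X\times\{0,\dots,m-1\}$, with greatest element $z^*$, and write ${\downarrow}z=\{y\in Z\mid y\le z\}$.

For $A\subseteq Z$, a vector $z$ is *$A$-free* if $A\cap{\downarrow}z=\emptyset$. The maximal $A$-free vectors are the *corners* of $A$. We denote the set of corners by $I(A)$, so that $I(\emptyset)=\{z^*\}$. For an antichain $V\subseteq Z$ we put
$$\sigma(V)=\max_{A\subseteq V}|I(A)|.$$

**Lemma 2** *The set $V=\{(v,m-f(v))\mid v\in\min T(f)\}$ is an antichain. If $A\subseteq V$ corresponds to $MIN$, then*
$$I(A)=\{(w,\,m-1-g(w))\mid w\in\max T(g)\}.$$
*In particular $\sigma(V)=\sigma(f)$.*

**Proof** If $v<v'$ are both in $\min T(f)$, then $f(v)<f(v')$. Hence $V$ is an antichain. The vector $(x,c)$ is $A$-free if and only if $g(x)\le m-1-c$. It is maximal with this property if and only if equality holds and $g(x')>g(x)$ for all $x'>x$. □

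**Example 1** Let $f(x)=\min\{x_1,x_2\}$ on $\{0,1,2\}^2$, with $m=2$. Then $V=\{111,220\}$ and $I(V)=\{021,201,120,210\}$. The corners encode the maximal vectors $02,20$ of class 0 and $12,21$ of class 1. □

So dualisation is the problem of computing $I(V)$ from an antichain $V$. Distinct elements of an antichain have distinct $X$-parts. For $s=|V|\ge1$ we therefore have
$$2\le n+1\le H+1\le L,\qquad s\le|X|\le|Z|\le2^{L-1},\qquad 1+\ln s\le L.$$

Let $z[i\leftarrow a]$ be $z$ with its $i$-th coordinate replaced by $a$. The next lemma is the usual step of Berge multiplication.

**Lemma 3** *Let $A\subseteq Z$ and $u\in Z$. The corners $z$ of $A$ with $u\not\le z$ are corners of $A\cup\{u\}$. Every other corner of $A\cup\{u\}$ has the form $z[i\leftarrow u_i-1]$, where $u\le z\in I(A)$ and $u_i>0$. All vectors of this form are $(A\cup\{u\})$-free.*

**Proof** The first and last statements are immediate. Let $y\in I(A\cup\{u\})$ and choose $z\in I(A)$ with $y\le z$. If $u\not\le z$, then $y=z$. Otherwise choose $i$ with $y_i<u_i$. Then $y\le z[i\leftarrow u_i-1]$, and equality follows from the maximality of $y$. □

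An $A$-free vector $y$ can be *raised* to a corner of $A$: increase the coordinates $1,\dots,n+1$ in turn, each as far as freeness allows. The result depends only on $y$ and $A$. With binary search, raising takes at most $L$ freeness tests.

### 2.3 Prefixes and layers

For $0\le d\le n$ and $p\in X_1\times\cdots\times X_d$, let $V_p$ be the set of elements of $V$ whose first $d$ coordinates are $p$. We call $p$ a *prefix of $V$*, of length $d$, if $V_p\ne\emptyset$.

The prefixes form a tree with at most $Ls$ nodes, in which every node has at most $L$ children. The root is the empty prefix, with $V_p=V$. At depth $n$ each $V_p$ is a singleton.

A *layer* is the union of the sets $V_p$ over all prefixes with a given length and a given coordinate sum. There are at most $L^2$ layers, and distinct prefixes of one layer are incomparable.

**Lemma 4** *Let $W$ be a layer and $P$ its set of prefixes. For every $A\subseteq W$,*
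$$\sum_{p\in P}\ \sum_{z\in I(A_p)}|V_p\cap{\downarrow}z|\ \le\ \sum_{y\in I(A)}|W\cap{\downarrow}y|.\tag{3}$$

**Proof** Let $d$ be the length of the prefixes in $P$. Write vectors as $z=(z',z'')$, where $z'$ consists of the first $d$ coordinates. Let $e$ be the greatest possible value of $z'$.

Consider a pair $(p,z)$ that contributes to the left side, so that $p\le z'$. The vector $(p,z'')$ is $A$-free. Indeed, an element $a\in A$ below it has $a'\in P$ and $a'\le p$, hence $a'=p$. This would give $a\in A_p\cap{\downarrow}z$, which is impossible. Assign to $(p,z)$ a corner $y$ of $A$ with $y\ge(p,z'')$.

Since $y'\ge p$, an element of $V_p$ lies below $y$ if and only if it lies below $(e,y'')$. Hence $(e,y'')$ is $A_p$-free. It also lies above $z$, so $z=(e,y'')$ by maximality. It follows that $p$ and $y$ determine $z$, and that $V_p\cap{\downarrow}z=V_p\cap{\downarrow}y$.

Thus the pairs assigned to a fixed $y$ have distinct prefixes, and they contribute pairwise disjoint subsets of $W\cap{\downarrow}y$. Summing over $y$ proves (3). □

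## 3 Dualisation by random insertion

### 3.1 The history of an ordered antichain

Let $U=(u^1,\dots,u^k)$ be an ordered antichain, and put $U^t=\{u^1,\dots,u^t\}$. For $y\in Z$, let $\mathrm{first}_U(y)$ be the earliest element of $U$ below $y$, or *none* if $y$ is $U$-free.

The *history* of $U$ is a directed graph with node set $I(U^0)\cup\cdots\cup I(U^k)$. A node $z$ is *inner* if $\mathrm{first}_U(z)$ exists. In that case $u=u^t=\mathrm{first}_U(z)$ is stored at $z$, and $z$ is a corner of $U^{t-1}$. For each $i$ with $u_i>0$, *link $i$* leads from $z$ to the corner of $U^t$ obtained by raising $z[i\leftarrow u_i-1]$. The nodes that are not inner are exactly the corners of $U$.

**Algorithm FIRST**

*Input:* The history of $U$ and a vector $y\in Z$.
*Output:* $\mathrm{first}_U(y)$.

1. $z:=z^*$.
2. If $z$ is not inner, output *none* and halt. Otherwise $u:=\mathrm{first}_U(z)$.
3. If $u\le y$, output $u$ and halt. Otherwise take the least $i$ with $y_i<u_i$, replace $z$ by the end of link $i$, and goto 2.

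**Lemma 5**

*a) Algorithm FIRST is correct and follows at most $k$ links.*

*b) Every node is reachable from $z^*$. Hence a history with $j$ inner nodes has at most $1+Lj$ nodes.*

*c) There are at least $k$ inner nodes.*

**Proof** a) The inequality $y\le z$ is invariant, so $U\cap{\downarrow}y\subseteq U\cap{\downarrow}z$. This justifies both outputs. A link leaving a node with $\mathrm{first}_U(z)=u^t$ ends in a $U^t$-free vector, so $t$ increases along the path.

b) We use induction on $t$. By Lemma 3, a corner of $U^t$ that is not a corner of $U^{t-1}$ equals $z[i\leftarrow u^t_i-1]$ for some $z\in I(U^{t-1})$ above $u^t$. Then $\mathrm{first}_U(z)=u^t$. Raising does not change a corner, so link $i$ of $z$ ends in the given corner.

c) Since $U$ is an antichain, $u^t$ lies below some corner $z$ of $U^{t-1}$. For this corner $\mathrm{first}_U(z)=u^t$. □

A vector $y$ is $U^t$-free if and only if $\mathrm{first}_U(y)$ is *none* or comes after $u^t$. So if we can evaluate $\mathrm{first}_U$, we can construct the history by a graph search from $z^*$, with $O(L^2)$ evaluations per node. The tree of prefixes supplies these evaluations.

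**Algorithm DUALISE**

*Input:* A non-empty antichain $V\subseteq Z$.
*Output:* $I(V)$.

1. Order $V$ uniformly at random. Each $V_p$ inherits this order.
2. For $d=n,n-1,\dots,0$ and each prefix $p$ of length $d$, construct the history of $V_p$ by graph search. If $d=n$, evaluate $\mathrm{first}_{V_p}$ directly. If $d<n$, run FIRST in the histories of the children of $p$ and take the earliest answer.
3. Output the nodes of the history of $V$ that are not inner.

### 3.2 The size and depth of the histories

Let $K$ be the total number of inner nodes in the histories of all $V_p$. Let $D$ be the largest number of links followed by FIRST, over all these histories and all $y\in Z$.

**Lemma 6** *Let $\sigma=\sigma(V)$. Then $\mathbf E[K]\le20\sigma L^4$ and $\Pr[D>32L^2]\le2^{-4L}$.*

**Proof** Let $v^1,\dots,v^s$ be the random order, and put $A^t=\{v^1,\dots,v^t\}$. A *range* is a set $V_p\cap{\downarrow}y$ or $W\cap{\downarrow}y$, where $p$ is a prefix, $W$ is a layer and $y\in Z$. There are at most $(Ls+L^2)|Z|\le2^{3L}$ ranges.

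Call a time $t\in\{0,\dots,s-1\}$ *good* if $t=0$, or if every range disjoint from $A^t$ has at most $9Ls/t$ elements. A fixed set $S\subseteq V$ is disjoint from $A^t$ with probability at most $(1-|S|/s)^t\le e^{-t|S|/s}$. Hence
$$\Pr[t\text{ is not good}]\le2^{3L}e^{-9L}\le2^{-6L}.\tag{4}$$
Put $\beta_0=1$, and $\beta_t=9L\left(\frac1t+\frac1{s-t}\right)$ for $0<t<s$. At a good time, every range $S$ disjoint from $A^t$ satisfies $|S|/(s-t)\le\beta_t$. Moreover
$$\sum_{t=0}^{s-1}\beta_t\le1+18L(1+\ln s)\le19L^2.\tag{5}$$

We first bound $K$. Fix a layer $W$ with prefix set $P$, and condition on $v^1,\dots,v^t$. An inner node of the history of $V_p$ that stores $v^{t+1}$ is a corner $z$ of $A^t\cap V_p$ with $v^{t+1}\in V_p\cap{\downarrow}z$. By Lemma 4, the expected number of such nodes over all $p\in P$ is
$$\sum_{p\in P}\ \sum_{z\in I(A^t\cap V_p)}\frac{|V_p\cap{\downarrow}z|}{s-t}\ \le\ \sum_{y\in I(A^t\cap W)}\frac{|W\cap{\downarrow}y|}{s-t}.$$
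The sum on the right has at most $\sigma$ terms, and each set $W\cap{\downarrow}y$ in it is a range disjoint from $A^t$. So the sum is always at most $\sigma$, and it is at most $\sigma\beta_t$ if $t$ is good. By (4) and (5), the layer contributes at most $\sigma(19L^2+s2^{-6L})\le20\sigma L^2$ to $\mathbf E[K]$. There are at most $L^2$ layers, which gives the first claim.

To bound $D$, fix $p$ and $y$, and follow the run of FIRST while the order is revealed. At time $t$ the run has either halted or is waiting at a corner $z$ of $A^t\cap V_p$. This state is determined by $v^1,\dots,v^t$, because a link depends only on the elements up to and including the one stored at its origin. The state changes in the next step only if $v^{t+1}\in V_p\cap{\downarrow}z$, and this set is a range disjoint from $A^t$.

Let $\xi_t=1$ if $t$ is good and a link is followed when $v^{t+1}$ is revealed. Otherwise let $\xi_t=0$. Then
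$$\mathbf E[2^{\xi_t}\mid v^1,\dots,v^t]\le1+\beta_t\le e^{\beta_t}.$$
By (5), $\mathbf E[2^{\sum_t\xi_t}]\le e^{19L^2}\le2^{28L^2}$. Markov's inequality gives
$$\Pr\Big[\sum_t\xi_t>32L^2\Big]\le2^{-4L^2}\le2^{-8L}.$$
There are at most $2^{3L}$ pairs $(p,y)$. By (4), all times are good except with probability at most $2^{-5L}$. Therefore $\Pr[D>32L^2]\le2\cdot2^{-5L}\le2^{-4L}$. □

**Theorem 1** *Given $\min T(f)$ for a positive discrete function $f$, a Las Vegas algorithm computes $\max T(f)$ in expected time $\sigma(f)L^{O(1)}$.*

**Proof** Form $V$ as in Lemma 2. If $V$ is empty, its only corner is $z^*$. Otherwise run DUALISE, which is correct for every order by Lemma 5.

By the same lemma, $s\le K$, and the histories have at most $Ls+LK$ nodes in total. Each node needs $O(L^3)$ runs of FIRST. So the time is at most $K(D+1)L^{O(1)}$. We always have $K\le2^{3L}$ and $D+1\le2^L$. Lemma 6 now gives
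$$\mathbf E[K(D+1)]\le(32L^2+1)\cdot20\sigma(f)L^4+2^{-4L}\cdot2^{4L}.\qquad\square$$

In the Boolean case this reads as follows. The minimal transversals of a Sperner hypergraph on $n$ vertices can be listed in expected time $\sigma n^{O(1)}$, where $\sigma$ is the largest number of minimal transversals of a subfamily of its edges.

Lemma 6 also has a purely combinatorial consequence, which we need in the next section.

**Corollary 1** *Every antichain $V$ satisfies $|V|\le20\sigma(V)L^4$ and*
$$\sum_p\sigma(V_p)\le30\,\sigma(V)L^6,$$
*where $p$ runs over all prefixes of $V$.*

**Proof** The first inequality follows from $s\le K$. Fix a length $d$. For each prefix $p$ of length $d$, choose $A_p\subseteq V_p$ with $|I(A_p)|=\sigma(V_p)$. The union $A$ of these sets is an antichain with $\sigma(A)\le\sigma(V)$.

Order $A$ at random. By Lemma 5b), $|I(A_p)|$ is at most $1$ plus $L$ times the number of inner nodes in the history of $A_p$. This also holds if $A_p$ is empty. Lemma 6, applied to $A$, yields
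$$\sum_{p\text{ of length }d}\sigma(V_p)\le s+20\sigma(V)L^5\le30\sigma(V)L^5.$$
There are at most $L$ lengths. □

## 4 Deterministic dualisation

We now replace the random order by recursively constructed nets. A *table* for an antichain $V$ consists of the sets $I(V_p)$ for all prefixes $p$, together with a procedure that tests whether a given vector is $V_p$-free. If $V_p=\emptyset$, the test is trivial and the only corner is $z^*$.

Fix an integer $q$ with $2\le q\le2^L$, and put $R=4L^3q$. We reduce the construction of a table for a non-empty $V$ to the construction of tables for subsets of size at most $|V|/q$.

### 4.1 Nets

We construct sets $N^n\subseteq N^{n-1}\subseteq\cdots\subseteq N^0\subseteq V$, each with its own table, that have the following property.

$(*)$ *For every prefix $p$ of $V$ of length $d$ and every $z\in I(N^d_p)$, the set $V_p\cap{\downarrow}z$ has at most $R$ elements and is stored as a list with $z$.*

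Once $(*)$ holds for $d$, two operations are available for prefixes $p$ of length $d$.

- *Listing.* For an $N^d_p$-free vector $y$ we can list $V_p\cap{\downarrow}y$. We raise $y$ to a corner of $N^d_p$ and filter the list of that corner.
- *Testing.* Let $N^d_p\subseteq A\subseteq V_p$, with the elements of $A$ marked. To decide whether $y$ is $A$-free, we first test whether it is $N^d_p$-free. If so, we look for a marked element in its listing.

Each operation costs at most $L+1$ tests in the table of $N^d$, plus time $RL^{O(1)}$.

For $d=n$ we take $N^n=\emptyset$, since the sets $V_p$ are singletons. The other nets are obtained for $d=n-1,\dots,0$ as follows.

**Algorithm NET**

*Input:* $N^{d+1}$, with its table and lists.
*Output:* $N^d$, with its table and lists.

1. $N:=N^{d+1}$.
2. Construct a table for $N$ recursively.
3. For each prefix $p$ of $V$ of length $d$ and each $z\in I(N_p)$, compute $V_p\cap{\downarrow}z$ by listing $V_{p'}\cap{\downarrow}z$ for all children $p'$ of $p$. Call $(p,z)$ *heavy* if this set has more than $R$ elements. If no pair is heavy, put $N^d:=N$ and halt.
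4. Sort the list of each heavy pair by increasing last coordinate, and keep its first $R+1$ elements. Repeatedly add to $N$ an element that lies in the largest number of kept lists not yet hit, until all are hit. Goto 2.

The listings in step 3 are available because $N^{d+1}_{p'}\subseteq N_p$, so that $z$ is $N^{d+1}_{p'}$-free. Each list computed there has at most $LR$ elements.

**Lemma 7** *For each $d$, step 4 is executed at most $H+1$ times. All sets $N$ that occur have at most $|V|/q$ elements.*

**Proof** Suppose that $(p,y)$ is heavy after an execution of step 4. Then $y\le z$ for some corner $z$ of the previous $N_p$, and $(p,z)$ was heavy. One of the $R+1$ elements kept for $z$, say $u$, now belongs to $N_p$. Hence $u\le z$ and $u\not\le y$.

Suppose that $y$ and $z$ have the same $X$-part. Then $y_{n+1}<u_{n+1}$, so every element of $V_p\cap{\downarrow}y$ precedes $u$ in the sorted list of $z$. At most $R$ elements do so, contradicting the assumption that $(p,y)$ is heavy.

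Thus the $X$-part of $y$ is strictly below that of $z$. The largest coordinate sum of the $X$-part of a corner in a heavy pair therefore decreases with each execution. It lies between $0$ and $H$, which proves the first claim.

In step 4 we have $|V|>R$, and there are at most $2^{3L}$ kept lists. By averaging, each chosen element hits at least a fraction $R/|V|$ of the remaining lists. After $k$ choices at most $2^{3L}e^{-kR/|V|}$ lists remain. So at most $\lceil3L|V|/R\rceil\le4L|V|/R$ elements are added.

Over all $d$ there are at most $n(H+1)\le L^2$ executions. Hence $|N|\le4L^3|V|/R=|V|/q$. □

### 4.2 Completion of the table

The testing operation with $A=V_p$ is the procedure required in a table for $V$. It remains to compute $I(V_p)$ for each prefix $p$, of length $d$ say.

We start with $A=N^d_p$ and insert the other elements of $V_p$ one at a time. We maintain $I(A)$, and with each corner $z$ the list $V_p\cap{\downarrow}z$. This list is contained in $V_p\setminus A$. It has at most $R$ elements, because $z$ lies below a corner of $N^d_p$.

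In each step we insert an element $u\in V_p\setminus A$ that occurs in the fewest lists. We delete the corners $z\ge u$. For each of them, and each $i$ with $u_i>0$, we raise $z[i\leftarrow u_i-1]$ to a corner of $A\cup\{u\}$. If this corner is new, we store it with its list. By Lemma 3 the result is $I(A\cup\{u\})$.

When $k$ elements remain, the lists have total length at most $R\sigma(V_p)$. So $u$ occurs in at most $R\sigma(V_p)/k$ of them. The total number of deleted corners is therefore at most
$$R\,\sigma(V_p)\sum_{k=1}^{|V_p|}\frac1k\ \le\ RL\,\sigma(V_p).\tag{6}$$

To find $u$ and the corners above it, we keep for each remaining element the set of current corners above it. The sizes of these sets are held in a priority queue. This costs $RL^{O(1)}$ for each corner stored or deleted.

**Theorem 2** *Let $r\ge1$ be an integer. Given a non-empty set $\min T(f)$ of $s$ vectors, $\max T(f)$ can be computed deterministically in time $\sigma(f)\,s^{2/r}L^{O(r)}$.*

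**Proof** Let $V^0$ be the antichain of Lemma 2, and put $\sigma=\sigma(f)$ and $q=\lfloor s^{1/r}\rfloor+1$. Then $s<q^r$ and $2\le q\le2s^{1/r}$.

Consider subsets $V\subseteq V^0$ with $|V|<q^j$. Let $C_j$ bound the time to construct a table for such a set. Let $Q_j\ge q$ bound the time of a testing or listing operation in it. For $j=0$ the set is empty, so we may take $C_0=L^{O(1)}$ and $Q_0=qL^{O(1)}$.

For $j\ge1$, Lemma 7 shows that all recursive calls concern sets with fewer than $q^{j-1}$ elements. Hence we may take
$$Q_j=(L+1)Q_{j-1}+qL^{O(1)},$$
which gives $Q_j\le qL^{O(j+1)}$.

By Corollary 1, both $|V|$ and $\sum_p\sigma(V_p)$ are at most $\sigma L^{O(1)}$. Thus all executions of steps 3 and 4 of NET together take time $\sigma Q_jL^{O(1)}$. The greedy choices in step 4 are made with a priority queue, at a cost of $L^{O(1)}$ per list entry.

By (6), the completion deletes at most $\sigma qL^{O(1)}$ corners, each at a cost of $Q_jL^{O(1)}$. There are at most $n(H+2)\le L^2$ recursive calls. Therefore
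$$C_j\le L^2C_{j-1}+\sigma qQ_jL^{O(1)},$$
and so $C_r\le\sigma q^2L^{O(r)}$. The table for $V^0$ contains $I(V^0)$. □

## 5 Identification of positive discrete functions

**Problem IDENTIFICATION**

*Input:* The domain $X$, the range $Y$, and an oracle returning the values of a positive function $f:X\to Y$.
*Output:* $\min T(f)$ and $\max T(f)$.

### 5.1 Identification in rounds

Bioch [2] observes that one dual may yield several new minimal vectors, but his time bound counts one per iteration. We correct all wrong maximal vectors at once, which keeps the number of dualisations small.

**Algorithm ROUNDS**

*Input:* An oracle for $f$.
*Output:* $\min T(f)$ and $\max T(f)$.

1. $MIN:=\emptyset$.
2. Compute $\max T(g)$, where $g$ is generated by $MIN$.
3. Ask for $f(w)$ for all $w\in\max T(g)$. If always $f(w)=g(w)$, output $MIN$ and $\max T(g)$, and halt.
4. For every $w\in\max T(g)$ with $f(w)>g(w)$, find $v\in\min T(f)$ with $v\le w$ and $f(v)=f(w)$, and add it to $MIN$. Goto 2.

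The vector $v$ in step 4 is found as in [2]: each coordinate of $w$ is lowered in turn, as far as the function value remains unchanged. This takes $O(L)$ queries.

**Lemma 8** *Algorithm ROUNDS is correct and executes step 2 at most $H+2$ times.*

**Proof** Call $x$ *wrong* if $g(x)<f(x)$. If $g\ne f$, let $x$ be a wrong vector with the largest coordinate sum. Then $g(x)<m$, so there is a vector $w\in\max T(g)$ with $w\ge x$ and $g(w)=g(x)$. Since $f(w)\ge f(x)>g(w)$, the vector $w$ is wrong too, and hence $w=x$. In particular the algorithm does not halt while $g\ne f$.

Step 4 makes $g(x)=f(x)$ for every such $x$. It creates no wrong vectors, because $g$ only increases and stays below $f$. So the largest coordinate sum of a wrong vector decreases in each round. After at most $H+1$ executions of step 4 we have $g=f$.

Finally, suppose that $g=f$ and $v\in\min T(f)$. Some $u\in MIN$ satisfies $u\le v$ and $f(u)=f(v)$, and then $u=v$. Thus $MIN=\min T(f)$. □

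We can now state the main result.

**Theorem 3** *Every positive discrete function $f$ can be identified from an oracle*

*a) by a Las Vegas algorithm in expected time $\tau(f)L^{O(1)}$;*

*b) for every integer $r\ge1$, by a deterministic algorithm in time $\tau(f)M^{2/r}L^{O(r)}$.*

*Neither algorithm needs to know $M$ or $\tau(f)$.*

**Proof** In every round, $MIN$ corresponds to a subset $A$ of the antichain of Lemma 2. Thus $\sigma(A)\le\sigma(f)$ and $|A|\le M$. If $A$ is empty, step 2 is trivial. Otherwise it takes expected time $\sigma(f)L^{O(1)}$ by Theorem 1, or deterministic time $\sigma(f)M^{2/r}L^{O(r)}$ by Theorem 2. Steps 3 and 4 handle at most $\sigma(f)$ vectors, at a cost of $L^{O(1)}$ each. By Lemma 8 there are at most $L+1$ rounds. This proves both bounds with $\sigma(f)$ in place of $\tau(f)$.

An oracle for $f$ provides an oracle for $f^d$, and the two lists of $f^d$ give those of $f$ by complementation. Run ROUNDS for $f$ and for $f^d$ in alternating steps, and stop when either run halts. The expectation of a minimum is at most the minimum of the expectations, so both claims follow. □

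**Corollary 2** *Let $f$ be stable, or merely semi-stable. Then $f$ can be identified in expected time $ML^{O(1)}$. It can be identified deterministically in time $M^{1+\varepsilon}L^{O(1/\varepsilon)}$ for every $0<\varepsilon\le1$, and also in time*
$$M\cdot2^{O(\sqrt{\log M\,\log L})}L^{O(1)}.$$

**Proof** By Lemma 1 and (2) we have $\tau(f)\le M$. The first two bounds follow from Theorem 3, with $r=\lceil2/\varepsilon\rceil$ for the second. For the third, dualise each non-empty set of $s$ vectors with $r=\max\{1,\lceil\sqrt{\log s/\log L}\,\rceil\}$. □

### 5.2 Stable, semi-stable and regular functions

The first example shows that the semi-stable functions form a strictly larger class than the stable ones. It also shows that reading the dual after every insertion really takes quadratic time.

**Example 2** Let $t_k$ be the Boolean function of $n$ variables that is true when at least $k$ variables are true, where $1\le k\le n$. We claim that $t_k$ is semi-stable. Since $t_k^d=t_{n-k+1}$, we may assume that $k\ge(n+1)/2$.

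If $g\le t_k$, then the maximal false vectors of $g$ form an antichain of vectors with at least $k-1$ ones. The LYM inequality [16] states that an antichain $\mathcal A$ of subsets of an $n$-set satisfies $\sum_{S\in\mathcal A}\binom n{|S|}^{-1}\le1$. As $k-1\ge\lfloor n/2\rfloor$, it gives
$$|\max T(g)|\le\binom n{k-1}=|\max T(t_k)|.$$

On the other hand, $t_2$ is not stable for $n\ge6$. A set of $\lfloor n/2\rfloor$ disjoint pairs generates a function with $2^{\lfloor n/2\rfloor}>n$ maximal false vectors.

For $n=2k-1$ the function $t_k$ is self dual, and hence stable, with $M=2\binom nk$. Each minimal vector missing from $MIN$ removes at most $k$ of the $M/2$ maximal false vectors of $t_k$ from $\max T(g)$. So $|\max T(g)|\ge M/4$ during the last $\lfloor M/(4k)\rfloor$ insertions. Reading $\max T(g)$ after each insertion therefore costs $\Omega(M^2/n)$, in every order. □

Bioch [2] conjectured that all regular Boolean functions are stable. Recall that a positive threshold function is regular when its variables are numbered by decreasing weight. Renumbering does not affect stability.

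**Example 3** The function $f=x_1x_2\vee x_1x_4\vee x_2x_3x_4$ of [2, Example 11] is the threshold function $3x_1+2x_2+x_3+2x_4\ge5$. Its maximal false vectors $0101$ and $1010$ generate $h=(x_1\vee x_3)(x_2\vee x_4)$. This function has four minimal vectors, while $f$ has three. By Lemma 1, $f$ is not stable, so the conjecture is false. □

The conjecture fails by an exponential margin, even in its one-sided form.

**Example 4** For $k\ge2$, consider the threshold function
$$f=1\iff k(a_1+\cdots+a_k)+(b_1+\cdots+b_k)\ge2k-1 .$$
A minimal true vector has either two $a$'s and no $b$'s, or one $a$ and $k-1$ of the $b$'s. A maximal false vector has either all $b$'s and no $a$'s, or one $a$ and $k-2$ of the $b$'s. Thus $M=O(k^3)$.

Choosing $\lfloor k/2\rfloor$ disjoint pairs of $a$'s shows that $\sigma(f)\ge2^{\lfloor k/2\rfloor}$. Every term $a_2\cdots a_kb_ib_j$ with $i\ne j$ is a prime implicant of $f^d$. Choosing $\lfloor k/2\rfloor$ of these with disjoint pairs $\{i,j\}$ shows that $\sigma(f^d)\ge2^{\lfloor k/2\rfloor}$ as well. Hence $\tau(f)\ge2^{\lfloor k/2\rfloor}$. □

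So Theorem 3 does not replace the special polynomial algorithms for regular functions, such as that of [7].

## 6 Conclusions

Up to a factor polynomial in $L$, a positive discrete function can be identified in expected time proportional to the size of the largest dual of a subset of its minimal vectors. The same holds for subsets of its maximal vectors, and the better of the two bounds is attained automatically. For stable and semi-stable functions the exponent of $M$ is therefore 1, which is optimal. Deterministically it can be made arbitrarily close to 1.

We have not optimised the exponent of $L$, and for small $M$ the quadratic algorithm of [2] may be faster. Running both algorithms side by side gives the better of the two bounds. Our bounds are polynomial in the chain lengths $n_i$, and they give no polynomial algorithm for arbitrary positive functions.

Two questions remain open. The first is whether time $\sigma(f)L^{O(1)}$ can be reached deterministically. The second is whether the dependence on the chain lengths can be made polylogarithmic, as it already is for the number of classes.
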